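# Multicommodity flow and the log-Sobolev constant of a Markov chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The resistance of a finite, irreducible, reversible Markov chain is the least congestion with which $\pi(x)\pi(y)$ units of flow can be sent between all pairs of states $x,y$. We show that it never exceeds $0.584\,t_{LS}$, where $t_{LS}$ is the best constant in the logarithmic Sobolev inequality. The cube shows that $0.584$ cannot be replaced by any number below $1/2$. At the cost of a constant factor in the congestion, all paths can be given length $O\big((t_{LS}\ln\pi_{min}^{-1})^{1/2}\big)$. A version for log-Sobolev inequalities with an error term contains the approximate max-flow min-cut theorem of Leighton and Rao.

As a consequence, the Glauber dynamics for the hard-core and Ising models on $n$-vertex graphs of bounded degree, with fixed parameters in the tree uniqueness region, has resistance $\Theta(n)$. For these chains max-flow and min-cut agree up to a constant factor. The modified log-Sobolev inequality also bounds the resistance, but only with an extra factor of order $\ln\ln p^{-1}$, where $p$ is the least positive probability of a transition between distinct states. We show that this factor is necessary.

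## 1 Summary

A standard way to show that a reversible Markov chain mixes rapidly is to route a flow between every pair of its states without overloading any transition. Sinclair [22] introduced the *resistance* $\rho$, the least congestion that any such flow achieves, and asked how large it can be for a chain that does mix rapidly. He gave two answers. If the mixing time is $\tau$, then $\rho\le16\tau$. If the conductance is $\Phi$ and there are $N$ states, then $\rho=O(\Phi^{-1}\log N)$; this extends a theorem of Leighton and Rao [14]. In the other direction, the cuts of the chain force $\rho\ge(2\Phi)^{-1}$.

Neither upper bound is tight on the $n$-dimensional cube. For the lazy walk the first gives $O(n\log n)$ and the second $O(n^2)$, but correcting the bits one at a time gives $\rho=O(n)$. Indeed, the cube is one of the *bottleneck graphs* of Matula and Shahrokhi [16], for which max-flow and min-cut coincide. Bit-fixing depends on the product structure. Many chains with no such structure, among them the Glauber dynamics of high-temperature spin systems, are now known to resemble the cube analytically, in that their log-Sobolev constant $t_{LS}$ is $O(n)$ [7]. Must they also support flows as good as those of the cube?

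There is reason for doubt. The log-Sobolev inequality concerns one real function at a time, whereas a flow has to accommodate about $N^2$ commodities at once. The analogous statements for the conductance and the spectral gap are false, as bounded-degree expanders show. The known route from $t_{LS}$ to $\rho$ passes through the mixing time [10] and gives
$$\rho=O\big(t_{LS}\ln(2+\Lambda)\big),\qquad \Lambda=\ln\pi_{min}^{-1}.$$
Here the logarithm cannot be removed from the intermediate bound on $\tau$.

The answer is nevertheless yes, for every finite, irreducible, reversible chain. In Section 2 we prove (Theorem 4) that
$$\rho\le0.584\,t_{LS}.$$
The simple random walk on the cube has $\rho=t_{LS}/2$, so the constant is within $17\%$ of the best possible. The same argument tolerates an error term. If the log-Sobolev inequality holds with constant $T$ and an error of mean size $D$, then $\rho=O(T+(1+D)/\Phi)$ (Theorem 5). The Leighton–Rao bound is the case $T=0$.

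By duality, the task is to bound the distance between two independent random states, in an arbitrary metric, by the mean length of a transition. For the graph metric this can be done by Herbst's argument (see [13]), in which $\pi$ is tilted towards a fixed state. A general metric may concentrate its length on a few edges, and the tilted measure may then give those edges far too much weight. We therefore tilt towards all states simultaneously, and require the tilted measures to average to $\pi$. The resulting object is the entropically regularised optimal coupling of $\pi$ with itself [15]. The identity that we use to recover the mean distance from it is a form of the slope formula of rate–distortion theory [3]. The passage from entropy to transport is also in the spirit of Otto and Villani [17].

In Section 3 we show that congestion $O(t_{LS})$ can be achieved with paths of length $O(\sqrt{t_{LS}\Lambda})$, which again matches the cube. Section 4 gives applications. The Glauber dynamics of the spin systems treated in [7] has flows whose congestion and length are both $O(n)$. For a mixture of $k$ such systems on the same sites, the gap between max-flow and min-cut is $O(1+\log k)$, whatever the value of $n$, provided the dynamics is irreducible. Finally, in Section 5 we ask whether the weaker *modified* log-Sobolev inequality would have sufficed. It would not, and we determine the order of the loss.

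Earlier work relating paths to log-Sobolev inequalities runs in the opposite direction, from a given flow to an inequality [1, 6, 19]. Refinements of the Leighton–Rao theorem have been obtained by region growing, recently in [2], and are expressed in terms of cuts. Inequalities for functions with values in a Banach space are known on the cube [9], and on product spaces whose heat kernels satisfy derivative bounds [11]. We know of no earlier bound on $\rho$ in terms of $t_{LS}$ alone.

Two limitations should be noted. Our flows come from linear programming duality and are not explicit. Also, Theorem 4 complements the bound $\rho\le16\tau$ and does not imply it: on the complete graph, $\tau=O(1)$ while $t_{LS}$ has order $\log N$.

## 2 Bounds on the resistance

Throughout, $P$ is an irreducible Markov chain on a finite set $X$ with $N\ge2$ states. It is reversible with respect to $\pi$, and $Q(u,v)=\pi(u)P(u,v)$. An *edge* is an ordered pair $e=(u,v)$ with $u\ne v$ and $Q(e)>0$.

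A *flow* $f$ assigns non-negative weights to simple paths, so that the paths from $x$ to $y$ have total weight $\pi(x)\pi(y)$ whenever $x\neq y$. Write $f(e)$ for the total weight of the paths through $e$, and $\ell(f)$ for the largest number of edges in a path of positive weight. The congestion, resistance and conductance are
$$\rho(f)=\max_e\frac{f(e)}{Q(e)},\qquad \rho=\min_f\rho(f),\qquad \Phi=\min_{0<\pi(S)\le1/2}\frac{Q(S,\overline S)}{\pi(S)}.$$

We write $\mathbb E$ for expectation under $\pi$, and put
$$\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg,\qquad \mathcal E(\varphi,\psi)=\tfrac12\sum_{u,v}Q(u,v)\big(\varphi(u)-\varphi(v)\big)\big(\psi(u)-\psi(v)\big).$$
The log-Sobolev constant $t_{LS}$ is the least $T$ such that
$$\mathrm{Ent}(g)\le T\,\mathcal E(\sqrt g,\sqrt g)\qquad\text{for all }g\ge0.\tag{1}$$
Let $H(\pi)=-\mathbb E\ln\pi$ and $\Lambda=\ln\pi_{min}^{-1}$, where $\pi_{min}=\min_x\pi(x)$. Applying (1) to the indicator of a least likely state shows that $H(\pi)\le\Lambda\le t_{LS}$.

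We begin with the usual dual description of the resistance [14, 21]. A *length function* is a non-negative function $w$ on edges with $w(u,v)=w(v,u)$. A *metric* is allowed to vanish on distinct points. For a length function $w$ and a metric $d$ on $X$, put
$$W(w)=\sum_eQ(e)w(e),\qquad M(d)=\sum_{x,y}\pi(x)\pi(y)d(x,y).$$
The quantity $W(d)$ is defined by restricting $d$ to the edges.

**Lemma 1** *Let $\mathcal A$ be a set of simple paths that is closed under reversal and joins every pair of distinct states. The least congestion of a flow supported on $\mathcal A$ is*
$$\max_{W(w)=1}\ \sum_{x\ne y}\pi(x)\pi(y)\min\{w(\gamma):\gamma\in\mathcal A\text{ goes from }x\text{ to }y\},$$
*where $w(\gamma)$ is the sum of the edge lengths along $\gamma$. In particular, $\rho=\max_d M(d)/W(d)$, the maximum being over non-zero metrics.*

**Proof:** Averaging a flow with its reversal does not increase the congestion. The least congestion is therefore $\min_f\max_w\sum_ef(e)w(e)$, where $w$ ranges over length functions with $W(w)=1$. By the minimax theorem we may choose $w$ first, and the best flow then uses only the shortest paths in $\mathcal A$.

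For the last statement, let $d_w$ be the shortest-path metric of $w$. Then $W(d_w)\le W(w)$. Conversely, if $w$ is the restriction of a metric $d$, then $d_w\ge d$. □

Now fix a metric $d$. For a probability distribution $\nu$ on $X\times X$ whose marginals are both $\pi$, let
$$I(\nu)=\sum_{x,y}\nu(x,y)\ln\frac{\nu(x,y)}{\pi(x)\pi(y)},\qquad\langle\nu,d\rangle=\sum_{x,y}\nu(x,y)d(x,y).$$
For $\theta>0$, define
$$F(\theta)=\min_\nu\ \{I(\nu)+\theta\langle\nu,d\rangle\}.$$
By strict convexity there is a unique minimiser $\nu_\theta$. It is everywhere positive, because $t\ln t$ has derivative $-\infty$ at $0$ and $\pi\times\pi$ is feasible. The Lagrange conditions therefore show that its density has the form
$$h(x,y)\equiv\frac{\nu_\theta(x,y)}{\pi(x)\pi(y)}=a(x)\,b(y)\,e^{-\theta d(x,y)}\tag{2}$$
for positive functions $a$ and $b$. The marginal constraints say that $h$ has mean $1$ in either variable when the other is fixed. Writing $I(\theta)$ for $I(\nu_\theta)$, we thus have
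$$I(\theta)=\sum_x\pi(x)\,\mathrm{Ent}\big(h(x,\cdot)\big).\tag{3}$$

**Lemma 2** *For all $\theta>0$ we have $I(\theta)\le H(\pi)$, and*
$$\langle\nu_\theta,d\rangle\le\int_\theta^\infty\frac{I(s)}{s^2}\,ds.$$
*Moreover,*
$$M(d)=\int_0^\infty\frac{I(\theta)}{\theta^2}\,d\theta.$$

**Proof:** The function $F$ is a minimum of affine functions with bounded slopes, so it is Lipschitz. Wherever it is differentiable, $F'(\theta)=\langle\nu_\theta,d\rangle$, since the affine function belonging to $\nu_\theta$ touches $F$ from above at $\theta$. Hence $(F(\theta)/\theta)'=-I(\theta)/\theta^2$ almost everywhere.

The diagonal coupling gives $0\le I(\theta)\le F(\theta)\le H(\pi)$. In particular $F(\theta)/\theta\to0$ as $\theta\to\infty$, and so
$$\langle\nu_\theta,d\rangle\le \frac{F(\theta)}{\theta}=\int_\theta^\infty \frac{I(s)}{s^2}\,ds.$$
The product coupling gives $F(\theta)\le\theta M(d)$. As $\theta\to0$ it follows that $I(\theta)\to0$, whence $\nu_\theta\to\pi\times\pi$. Since $F(\theta)/\theta$ lies between $\langle\nu_\theta,d\rangle$ and $M(d)$, it tends to $M(d)$. □

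For each state $u$, the formula $\mu_u(x)=\pi(x)h(x,u)$ defines a probability distribution on $X$. Nearby states have similar distributions.

**Lemma 3** *For all $u,v\in X$:*

(i) $\displaystyle\sum_x\sqrt{\mu_u(x)\mu_v(x)}\ge\operatorname{sech}\big(\theta d(u,v)/2\big)$;

(ii) $\|\mu_u-\mu_v\|_1\le\theta d(u,v)$;

(iii) $|\ln(\mu_u(x)/\mu_v(x))|\le2\theta d(u,v)$ *for all $x$.*

**Proof:** Put $s=\theta d(u,v)/2$, $c=\sqrt{b(v)/b(u)}$ and $R=\sqrt{\mu_v/\mu_u}$. By (2) and the triangle inequality, $ce^{-s}\le R\le ce^s$. Thus $(R-ce^{-s})(ce^s-R)\ge0$, which rearranges to
$$2cR\cosh s\ge R^2+c^2.$$
Take expectations under $\mu_u$. The function $R^2$ has mean $1$, and the mean $B$ of $R$ is the sum in (i). We get $2cB\cosh s\ge1+c^2\ge2c$, which is (i). (This is the Pólya–Szegő reversal of the Cauchy–Schwarz inequality.)

Next, Cauchy–Schwarz gives $\|\mu_u-\mu_v\|_1\le2\sqrt{1-B^2}\le2\tanh s\le 2s$, which is (ii). Finally, $\ln R^2$ takes values in an interval of length $4s$. This interval contains $0$, since $R^2$ has mean $1$, and (iii) follows. □

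Part (i) yields the estimate on which the main theorems rest:
$$\begin{aligned}
\sum_x\pi(x)\,\mathcal E\Big(\sqrt{h(x,\cdot)},\sqrt{h(x,\cdot)}\Big)
&=\sum_{u,v}Q(u,v)\Big(1-\sum_x\sqrt{\mu_u(x)\mu_v(x)}\Big)\\
&\le\sum_eQ(e)\Big(1-\operatorname{sech}\frac{\theta d(e)}2\Big).
\end{aligned}\tag{4}$$
Although every function $h(x,\cdot)$ is tilted, each edge appears on the right with its stationary weight $Q(e)$.

Define
$$\kappa=\frac12\int_0^\infty\frac{1-\operatorname{sech}s}{s^2}\,ds=0.5831\ldots$$
(The partial fraction expansion of $\operatorname{sech}$ shows that $\kappa$ is $2/\pi$ times Catalan's constant, where, in this sentence only, $\pi=3.14\ldots$) By a change of variable,
$$\int_0^\infty\Big(1-\operatorname{sech}\frac{\theta t}{2}\Big)\frac{d\theta}{\theta^2}=\kappa t\qquad(t\ge0).\tag{5}$$

**Theorem 4** *Every finite, irreducible, reversible Markov chain satisfies*
$$\rho\le\kappa\,t_{LS}<0.584\,t_{LS}.$$

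**Proof:** Let $d$ be a metric. Apply (1) to each function $h(x,\cdot)$ in (3), and then use (4). This gives
$$I(\theta)\le t_{LS}\sum_eQ(e)\Big(1-\operatorname{sech}\frac{\theta d(e)}2\Big).\tag{6}$$
Divide by $\theta^2$ and integrate. By Lemma 2 and (5), $M(d)\le\kappa\,t_{LS}W(d)$. The result follows from Lemma 1. □

**Remarks:** (a) For simple random walk on $\{0,1\}^n$ we have $t_{LS}=n$ [10] and $\rho=n/2$. The best constant in Theorem 4 therefore lies between $\frac12$ and $\kappa$. We have not determined it.

(b) The integral (5) converges because the contribution of an edge is quadratic in $\theta$ near zero and bounded near infinity. The Dirichlet form in (1) has both properties. In Section 5 we shall see what happens when the second is lost.

We now allow an error term in (1). It may depend on the state, and only its mean will matter.

**Theorem 5** *Suppose that $T\ge0$ and $V:X\to[0,\infty)$ satisfy*
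$$\mathrm{Ent}(g)\le T\,\mathcal E(\sqrt g,\sqrt g)+\mathbb E[Vg]\qquad\text{for all }g\ge0,\tag{7}$$
*and let $D=\mathbb EV$. Then*
$$\rho\le2\kappa T+\frac{2(1+D)}\Phi.$$

**Proof:** Let $d$ be a non-zero metric, and write $M=M(d)$ and $W=W(d)>0$. Since $\sum_x\pi(x)h(x,y)=1$, the error term in (7) contributes exactly $D$ to (3). So (6) holds with $T$ in place of $t_{LS}$ and with $D$ added to the right-hand side. Fix $\theta=\Phi/W$. By Lemma 2 and (5),
$$\langle\nu_\theta,d\rangle\le\kappa TW+DW/\Phi.\tag{8}$$

It remains to compare $\langle\nu_\theta,d\rangle$ with $M$. Every $\varphi:X\to\mathbb R$ satisfies
$$\sum_{y,y'}\pi(y)\pi(y')|\varphi(y)-\varphi(y')|\le\Phi^{-1}\sum_{u,v}Q(u,v)|\varphi(u)-\varphi(v)|.\tag{9}$$
For indicator functions this follows from the definition of $\Phi$, and the general case follows by integrating over level sets. Apply (9) to each $h(x,\cdot)$, which has mean $1$, and average over $x$. Lemma 3(ii) gives
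$$\|\nu_\theta-\pi\times\pi\|_1\le\Phi^{-1}\sum_{u,v}Q(u,v)\|\mu_u-\mu_v\|_1\le\theta W/\Phi=1.$$
The measure $\min\{\nu_\theta,\pi\times\pi\}$ therefore has mass at least $\frac12$.

Next apply (9) to $d$, in one argument at a time. For four independent states with law $\pi$, the mean of $|d(x,y)-d(x',y')|$ is then at most $2W/\Phi$. Consequently
$$\sum_{x,y}\pi(x)\pi(y)\big(M-d(x,y)\big)^+=\frac12\sum_{x,y}\pi(x)\pi(y)\,|M-d(x,y)|\le W/\Phi.$$
Summing the inequality $M\le d+(M-d)^+$ against $\min\{\nu_\theta,\pi\times\pi\}$, we obtain
$$M/2\le\langle\nu_\theta,d\rangle+W/\Phi.$$
Together with (8) and Lemma 1, this proves the theorem. □

If $\mathbb Eg=1$ then $g(x)\le1/\pi(x)$ for all $x$. Hence (7) always holds with $T=0$ and $V=-\ln\pi$. This recovers the Leighton–Rao bound, in the generality of [22, Theorem 9], with an explicit constant.

**Corollary 6** *Every finite, irreducible, reversible Markov chain satisfies*
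$$\rho\le\frac{2(1+H(\pi))}{\Phi}\le\frac{2(1+\ln N)}{\Phi}.\qquad\square$$

## 3 Short paths

Most uses of a flow require a bound on the lengths of its paths as well as on its congestion. The two can be controlled together. We have made no attempt to optimise the constants.

**Theorem 7** *Every finite, irreducible, reversible Markov chain has a flow $f$ with*
$$\rho(f)\le1272\,t_{LS}\qquad\text{and}\qquad\ell(f)\le120\sqrt{t_{LS}\Lambda}\le120\,t_{LS}.$$

Write $T=t_{LS}$ and $\ell=40\sqrt{T\Lambda}$, and fix a length function $w$. For $s>0$, let $d_s$ be the shortest-path metric for the edge lengths $w(e)/s+1/\ell$, and put
$$\varepsilon(s)=\sum_eQ(e)\min\{1,w(e)/s\}^2.$$
The theorem will follow from a tail estimate for $d_s$.

**Lemma 8** *If $s>0$ and $s\ge40\,T\,W(w)$, then*
$$(\pi\times\pi)\{d_s>3\}\le192\,T\varepsilon(s).$$

**Proof:** We first find a large set of small diameter. For $\alpha,\beta\ge0$,
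$$1-\operatorname{sech}\frac{\alpha+\beta}2\le\min\{1,(\alpha+\beta)^2/8\}\le\min\{1,\alpha^2/4\}+\beta^2/4.$$
So for the metric $d_s$, inequality (6) and the bound $I(\theta)\le\Lambda$ give
$$I(\theta)\le T\sum_eQ(e)\min\Big\{1,\frac{\theta^2w(e)^2}{4s^2}\Big\}+\min\Big\{\Lambda,\frac{T\theta^2}{4\ell^2}\Big\}.$$
Since $\int_0^\infty\min\{A,B\theta^2\}\theta^{-2}d\theta=2\sqrt{AB}$, Lemma 2 yields
$$M(d_s)\le \frac{T\,W(w)}{s}+\frac{\sqrt{T\Lambda}}{\ell}\le\frac1{20}.$$
By Markov's inequality, some $d_s$-ball $S$ of radius $\frac12$ has $\pi(S)\ge\frac12$.

Let $U(x)=d_s(x,S)$ and $m(t)=\pi\{U\ge t\}$, so that $m(t)\le\frac12$ for all $t>0$. If $U(x)<1$ and $U(y)<1$, then $d_s(x,y)\le3$. It therefore suffices to prove that $m(1)\le96\,T\varepsilon$, where $\varepsilon=\varepsilon(s)$.

Let $0<t'<t\le1$ with $m(t)>0$, and put $r=t-t'$. Let $\varphi$ be the function $(U-t')/r$, truncated to lie in $[0,1]$. It equals $1$ on $\{U\ge t\}$ and vanishes outside $\{U\ge t'\}$, so Jensen's inequality gives $\mathrm{Ent}(\varphi^2)\ge m(t)\ln m(t')^{-1}$.

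Across an edge $e$, the function $\varphi$ changes by at most $(\min\{1,w(e)/s\}+1/\ell)/r$. The edges across which it changes at all have total weight at most $2m(t')$. Hence (1) implies
$$m(t)\ln\frac1{m(t')}\le\frac T{r^2}\Big(\varepsilon+\frac{2m(t')}{\ell^2}\Big).\tag{10}$$

Suppose now that $m(1)>96\,T\varepsilon$. Put $a_k=4^km(1)$, and let $K\ge1$ be the least integer with $a_K>\frac12$. Since $m(1)\ge e^{-\Lambda}$, we have $2^{2K-1}\le e^\Lambda$, and so $K\le2\Lambda$. For $1\le k\le K$, define
$$j_k=K-k+1,\qquad r_k=2^{-k-1}+\frac7\ell\sqrt{\frac T{j_k}},\qquad t_k=1-r_1-\cdots-r_k,$$
and let $t_0=1$. The $r_k$ sum to less than $\frac12+14\sqrt{2T\Lambda}/\ell<1$, so every $t_k$ is positive.

We claim that $m(t_k)\ge a_k$ for $0\le k\le K$. This holds for $k=0$. Suppose that it holds for $k-1$ but that $m(t_k)<a_k$. Since $a_k\le2^{3-2j_k}$ and $m(t_k)\le\frac12$, we have $m(t_k)\le2^{-j_k/2}$. Take $t=t_{k-1}$ and $t'=t_k$ in (10). The left-hand side is at least $a_{k-1}j_k/3$, while the right-hand side is at most
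$$4^{k+1}T\varepsilon+\frac{2a_kj_k}{49}<\frac{a_{k-1}}6+\frac{8a_{k-1}j_k}{49}<\frac{a_{k-1}j_k}3.$$
This contradiction proves the claim. But the case $k=K$ gives $m(t_K)>\frac12$, which is impossible. So $m(1)\le96\,T\varepsilon$. □

**Proof of Theorem 7:** Let $d^*(x,y)$ be the least $w$-length of a simple path from $x$ to $y$ with at most $3\ell$ edges, or $\infty$ if there is no such path. If $d_s(x,y)\le3$, then $d^*(x,y)\le3s$. Since $\varepsilon(s)\to0$ as $s\to\infty$, Lemma 8 shows that $d^*$ is finite everywhere. Also $\int_0^\infty\varepsilon(s)\,ds=2W(w)$, and so
$$\begin{aligned}
\sum_{x,y}\pi(x)\pi(y)d^*(x,y)&=3\int_0^\infty(\pi\times\pi)\{d^*>3s\}\,ds\\
&\le120\,T\,W(w)+576\,T\int_0^\infty\varepsilon(s)\,ds\\
&=1272\,T\,W(w).
\end{aligned}$$
Now apply Lemma 1 to the set of simple paths with at most $3\ell$ edges. □

**Remark:** On the cube, $t_{LS}$, $\Lambda$, $\rho$ and the diameter all have order $n$. Both bounds in Theorem 7 are therefore attained there, up to constant factors.

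## 4 Applications

Let $\pi$ be a distribution on configurations of $n$ sites, with support $X$. In one step of the *Glauber dynamics*, a uniformly random site is resampled from its conditional distribution given the other sites. We assume that this chain is irreducible. Its Dirichlet form is
$$\mathcal E(\varphi,\varphi)=\frac1n\sum_v\mathbb E[\mathrm{Var}_v\,\varphi],$$
where $\mathrm{Var}_v$ denotes variance conditional on all sites except $v$. A cut determined by the spin at one site can be crossed only when that site is chosen. Hence
$$\Phi^{-1}\ge n.\tag{11}$$

**(i) Spin systems at high temperature**

We use the following result of Chen, Liu and Vigoda [7], where the terms are defined. Let $\pi$ be a totally connected Gibbs distribution on an $n$-vertex graph of maximum degree $\Delta$. If $\pi$ is $b$-marginally bounded and $\eta$-spectrally independent, then its Glauber dynamics has $t_{LS}\le Cn$, where $C$ depends only on $\Delta$, $b$ and $\eta$.

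With $\Delta$ and the model parameters fixed, these hypotheses hold for:

- the hard-core model with fugacity below the tree uniqueness threshold;
- the Ising model inside the tree uniqueness interval;
- $q$-colourings of triangle-free graphs with $q\ge1.764\,\Delta$ and $\Delta\ge3$.

Theorems 4 and 7, together with (11), give the following.

**Corollary 9** *For a totally connected Gibbs distribution as above, with $\Delta$, $b$ and $\eta$ fixed, the Glauber dynamics satisfies*
$$\frac n2\le\frac1{2\Phi}\le\rho=O(n).$$
*It has a flow with congestion $O(n)$ whose paths all have length $O(n)$.* □

These chains are thus bottleneck graphs up to a constant factor. Corollary 9 does not follow from the bound $\rho\le16\tau$, since the mixing time of the three models listed is $\Omega(n\log n)$ [12]. The Leighton–Rao bound gives only $O(n^2)$.

For colourings, one path per pair is enough. Following [18], choose a path for each pair independently, with probabilities proportional to the flow. The load on an edge $e$ is then a sum of independent terms of size at most $N^{-2}$, and its mean is at most $\rho(f)Q(e)$. Since $\rho(f)\ge n/2$ and $Q(e)\ge1/(qnN)$, the Chernoff bound shows that the load exceeds $6\rho(f)Q(e)$ with probability at most $2^{-3N/q}$. There are fewer than $N^2$ edges. So for large $n$ there exist canonical paths with congestion $O(n)$ and length $O(n)$.

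**(ii) Mixtures**

Suppose that $\pi=\sum_{j=1}^kp_j\pi_j$, where each $\pi_j$ satisfies (1) with $T=Cn$ for its own Glauber dynamics. The chain for $\pi$ may mix slowly, so Theorem 4 may be far from the truth. Theorem 5, however, applies.

Let $\mathbb Eg=1$, and let $p^x_j=p_j\pi_j(x)/\pi(x)$ be the conditional law of the index $j$ given the configuration $x$. Writing $\mathrm{KL}$ for relative entropy, we have
$$\mathrm{Ent}_\pi(g)=\sum_jp_j\,\mathrm{Ent}_{\pi_j}(g)+\mathrm{KL}\Big(\sum_x\pi(x)g(x)\,p^x\ \Big\|\ p\Big).$$
Conditioning on $j$ can only reduce an expected conditional variance, so the first term is at most $Cn\,\mathcal E(\sqrt g,\sqrt g)$. By convexity, the second term is at most $\mathbb E[Vg]$, where $V(x)=\mathrm{KL}(p^x\|p)$.

The mean $D$ of $V$ is the mutual information between the index and the configuration, which is at most $\ln k$. Theorem 5 and (11) now give
$$\frac12\le\rho\,\Phi\le2\kappa C+2+2\ln k.$$
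The gap between max-flow and min-cut is therefore controlled by the number of components, however many sites there are.

The order $\ln k$ cannot be improved. Take a cubic expander on $n$ vertices, and let $X\subset\{0,1\}^n$ consist of the indicator vectors of its vertices and of its edges. The uniform distribution on $X$ is a mixture of $k=5n/2$ point masses. Its Glauber dynamics is a slowed walk on the subdivided expander, so $\Phi=\Theta(1/n)$. Lemma 1, applied to the graph metric, gives $\rho=\Omega(n\log k)$.

**(iii) Functions with values in a metric space**

By Lemma 1, Theorem 4 is equivalent to a Poincaré inequality for all targets at once. For every map $\Psi$ from $X$ to any metric space,
$$\sum_{x,y}\pi(x)\pi(y)\,\mathrm{dist}\big(\Psi(x),\Psi(y)\big)\le\kappa\,t_{LS}\sum_{u,v}Q(u,v)\,\mathrm{dist}\big(\Psi(u),\Psi(v)\big).$$
In particular, consider a Glauber dynamics with $t_{LS}\le Cn$, and let $\Psi$ take values in any normed space. Then
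$$\mathbb E\|\Psi-\mathbb E\Psi\|\le\kappa C\sum_v\mathbb E\|\Psi(x)-\Psi(x^v)\|,$$
where $x$ has law $\pi$ and $x^v$ is obtained from $x$ by resampling site $v$. For independent spins this is the triangle inequality. For dependent spins it holds with no assumption on the dimension, type or cotype of the target.

**(iv) Lifted chains**

Chen, Lovász and Pak [5] show that if a chain has a flow with congestion and path lengths at most $K$, then it has a lifting with mixing time $O(K)$. Here a lifting is a chain on a larger state space, possibly non-reversible, whose stationary distribution and edge weights project to $\pi$ and $Q$. The mixing time is measured by stopping rules.

By Theorem 7, every finite, irreducible, reversible chain has a lifting with mixing time $O(t_{LS})$ in this sense. For the models in (i) this is $O(n)$. As with the flow itself, we do not claim that the lifting can be simulated efficiently.

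## 5 The modified log-Sobolev inequality

The modified log-Sobolev constant [4] is the least number $t_{MLS}$ such that
$$\mathrm{Ent}(g)\le t_{MLS}\,\mathcal E(g,\ln g)\qquad\text{for all }g>0.$$
It satisfies $t_{MLS}\le t_{LS}/4$ and can be much smaller, so one might hope that $\rho=O(t_{MLS})$.

Let $p$ be the least value of $P(u,v)$ over all edges. Salez, Tikhomirov and Youssef [20] proved that $t_{LS}=O(t_{MLS}\ln(2/p))$, and Theorem 4 transfers this bound to $\rho$. The route through the mixing time gives $\rho=O(t_{MLS}\ln(2+\Lambda))$. We show that the correct dependence on $p$ is doubly logarithmic.

**Theorem 10** *Every finite, irreducible, reversible Markov chain satisfies*
$$\rho\le32\,t_{MLS}\big(2+\ln\ln(4/p^3)\big).$$

The contribution of an edge to $\mathcal E(g,\ln g)$ does not saturate as the ratio of the values at its ends grows, and we must first remedy this. Put $r=4/p^3$ and $L=\ln r$, and define
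$$\mathcal E_L(g)=\sum_{g(u)>g(v)}Q(u,v)\big(g(u)-g(v)\big)\min\Big\{L,\ln\frac{g(u)}{g(v)}\Big\}.$$
Without the truncation at $L$, this sum would be $\mathcal E(g,\ln g)$. The next lemma uses the regularisation device of Tikhomirov and Youssef [23], in the form developed in [20].

**Lemma 11** *For all $g>0$,* $\ \mathrm{Ent}(g)\le16\,t_{MLS}\,\mathcal E_L(g)$.

**Proof:** Let $\delta$ be the graph metric, and put $g_*(x)=\max_zr^{-\delta(x,z)}g(z)$. Then $g_*\ge g$, and the values of $g_*$ at adjacent states differ by a factor of at most $r$.

Let $A=\{g_*>g\}$, and for each $x\in A$ choose a maximiser $z(x)$. Maximality has two consequences for $z=z(x)$. First, $z\notin A$. Second, $z$ has a neighbour $z'$ with $g(z')\le g(z)/r$, namely the next state on a shortest path from $z$ to $x$.

At most $p^{-k}$ states lie at distance $k$ from a given state $z$, and by reversibility each of them has mass at most $p^{-k}\pi(z)$. Hence
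$$\sum_{x\in A:\,z(x)=z}\pi(x)g_*(x)\le\pi(z)g(z)\sum_{k\ge1}(p^2r)^{-k}\le\frac p3\,\pi(z)g(z).\tag{12}$$

Write $\mathcal E(g_*,\ln g_*)$ as a sum over the edges $(u,v)$ with $g_*(u)>g_*(v)$. A term with $u\notin A$ is at most the corresponding term of $\mathcal E_L(g)$. By (12), the terms with $u\in A$ sum to at most
$$L\sum_{u\in A}\pi(u)g_*(u)\le\frac L3\sum_{z\in z(A)}Q(z,z')g(z).$$
This is at most $\mathcal E_L(g)$, because the edge $(z,z')$ contributes at least $\frac34L\,Q(z,z')g(z)$ to $\mathcal E_L(g)$. Thus $\mathcal E(g_*,\ln g_*)\le2\mathcal E_L(g)$.

It remains to prove that $\mathrm{Ent}(g)\le8\,\mathrm{Ent}(g_*)$. Scale $g$ so that $\mathbb Eg_*=1$, and let $\psi(t)=t\ln t-t+1\ge0$. By convexity, $\psi(g)\le\max\{1,\psi(g_*)\}$, and $g=g_*$ outside $A$. So
$$\mathrm{Ent}(g)\le\mathbb E\psi(g)\le\mathbb E\psi(g_*)+\pi(A)=\mathrm{Ent}(g_*)+\pi(A).$$

If $x\in A$ and $g_*(x)\le\frac12$, then $\psi(g_*(x))\ge\frac17$. If $x\in A$ and $g_*(x)>\frac12$, then $g(z(x))\ge r/2\ge2$. Since $\psi(t)\ge t/6$ for $t\ge2$, inequality (12) shows that the states of this second kind have total mass at most
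$$\frac23\sum_{z\notin A,\ g(z)\ge2}\pi(z)g(z)\le4\sum_{z\notin A}\pi(z)\psi(g_*(z)).$$
Hence $\pi(A)\le7\,\mathbb E\psi(g_*)=7\,\mathrm{Ent}(g_*)$, as required. □

**Proof of Theorem 10:** Let $d$ be a metric. Apply Lemma 11 to each $h(x,\cdot)$ in (3). Parts (ii) and (iii) of Lemma 3 give
$$\begin{aligned}
I(\theta)&\le16\,t_{MLS}\sum_{u,v}Q(u,v)\,\tfrac12\|\mu_u-\mu_v\|_1\min\{L,2\theta d(u,v)\}\\
&\le16\,t_{MLS}\sum_eQ(e)\min\{1,2\theta d(e)\}\min\{L,2\theta d(e)\}.
\end{aligned}$$
Since $L\ge1$,
$$\int_0^\infty\min\{1,s\}\min\{L,s\}\,\frac{ds}{s^2}=2+\ln L.$$
Lemma 2 therefore gives $M(d)\le32\,t_{MLS}(2+\ln L)\,W(d)$, and Lemma 1 completes the proof. □

Our last result shows that the double logarithm is needed. The example is built from the familiar set system whose fractional covering number is bounded but whose covering number is logarithmic.

**Theorem 12** *For every sufficiently large even $m$, there is an irreducible reversible chain with*
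$$t_{MLS}\le2,\qquad\ln\ln p^{-1}\le m,\qquad\rho\ge m/4.$$

**Proof:** The states are strings of $2^m-1$ bits, indexed by the non-zero vectors $a\in\mathbb F_2^m$, and $\pi$ is uniform. To make a transition, choose $s\in\mathbb F_2^m$ uniformly at random, and replace the bits with $a\cdot s=1$ by independent fair bits. Then $P$ is the average of the corresponding conditional expectation operators $\mathbb E_s$, so the chain is reversible. It is irreducible because each bit can be flipped alone. We have $p\ge2^{-m-2^{m-1}}$, which gives the second assertion.

Each bit is retained with probability exactly $\frac12$. By Shearer's inequality [8], the retained bits of a random string carry on average at least half of its entropy. Equivalently,
$$2^{-m}\sum_s\mathrm{Ent}(\mathbb E_sg)\le\tfrac12\,\mathrm{Ent}(g).$$
Jensen's inequality gives $\mathbb E_s\ln g\le\ln\mathbb E_sg$, and therefore
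$$\begin{aligned}
\mathcal E(g,\ln g)&=2^{-m}\sum_s\mathbb E\big[g\ln g-(\mathbb E_sg)(\mathbb E_s\ln g)\big]\\
&\ge2^{-m}\sum_s\big(\mathrm{Ent}(g)-\mathrm{Ent}(\mathbb E_sg)\big)\ \ge\ \tfrac12\,\mathrm{Ent}(g).
\end{aligned}$$
Thus $t_{MLS}\le2$.

Finally, any $m/2$ vectors $s$ are all orthogonal to at least $2^{m/2}-1$ of the indices $a$, and the corresponding transitions leave those bits untouched. There are $2^{m^2/2}$ choices for the vectors. So a ball of radius $m/2$ in the graph metric $\delta$ has measure at most
$$2^{m^2/2}\cdot2^{-(2^{m/2}-1)},$$
which is less than $\frac12$ for large $m$. Hence $M(\delta)\ge m/4$, while $W(\delta)\le1$. Lemma 1 gives $\rho\ge m/4$. □
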